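# The Price of KL Estimation in Reparameterized Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Tang, Ho and Liu minimize a non-convex performative risk by optimizing over distribution parameters and inducing each target distribution through KL minimization. Their regret bound depends on the cost of an oracle that estimates KL divergence. We determine how far this bound can be improved under their assumptions. Suppose the oracle needs about $\delta^{-\alpha}$ samples for accuracy $\delta$, where $\alpha\ge2$. Among bounds polynomial in the dimension and the regularity constants, the optimal regret after $N$ samples is $N^{1-1/(2\alpha)}$, up to logarithms. At the parametric rate $\alpha=2$ this is $N^{3/4}$, whereas their bound gives $N^{13/14}$ and convex bandits allow $\sqrt N$. The lower bound holds on one fixed problem, even though the optimal distribution is known and every sample reveals the induced parameter up to Gaussian noise. A second construction rules out $\sqrt N$ regret already in dimension two.

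## 1 Introduction

In *performative prediction* (Perdomo et al., 2020), a model changes the population on which it is judged. A lender's scoring rule, for example, affects who applies for credit. The learner seeks a model $\theta$ with small risk
$$\mathsf{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}[\ell(z;\theta)],$$
and learns about the map $\mathcal D$ only by deploying models.

Chen et al. (2024) study risks that are non-convex in $\theta$ but convex in the parameter $\varphi(\theta)$ of $\mathcal D(\theta)$. Their outer algorithm proposes a target $\phi$. Their inner algorithm induces it by minimizing $\mathsf{KL}(\phi\|\varphi(\theta))$, which they assume is convex in $\theta$. They obtain regret
$$\widetilde O\big((d_\Theta+d_\Phi)N_{\mathsf{KL}}^{1/6}N^{5/6}\big),$$
where $N_{\mathsf{KL}}$ is the number of samples per KL estimate. This number grows with $N$, because their proof requests accuracy $\delta\asymp(N_{\mathsf{KL}}/N)^{2/3}$. If $N_{\mathsf{KL}}\asymp\delta^{-\alpha}$, the bound has order $N^{1-1/(4\alpha+6)}$.

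Both levels solve convex problems, so $\sqrt N$ is a natural guess for the optimal rate. The KL oracle also looks avoidable. It enters through Pinsker's inequality, which demands KL accuracy $\epsilon^2$ to certify risk accuracy $\epsilon$, and a learner could estimate $\varphi(\theta)$ directly instead. We show that, in the worst case, every algorithm pays for both the oracle and the square root in Pinsker's inequality.

### 1.1 Our Contributions

**A lower bound for all algorithms.** We construct problems in which the KL divergence is convex only because of a rare event. Until that event is observed, the learner faces a search problem of exponential size.

**A matching algorithm.** We run both levels with relative accuracy, so that few samples are spent on poor models.

**Theorem 1 (Informal).** *Under the assumptions of Chen et al., with $N_{\mathsf{KL}}\asymp\delta^{-\alpha}$ and $\alpha\ge2$, regret $\widetilde O(N^{\beta})$ with polynomial dependence on the dimension and the regularity constants is achievable if and only if $\beta\ge1-1/(2\alpha)$.*

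| Oracle cost | Chen et al. | Optimal rate |
|---|---|---|
| $\delta^{-2}$ | $N^{13/14}$ | $N^{3/4}$ |
| $\delta^{-\alpha}$ | $N^{1-1/(4\alpha+6)}$ | $N^{1-1/(2\alpha)}$ |

For $\alpha>3$ the optimal exponent exceeds $5/6$, so the factor $N_{\mathsf{KL}}^{1/6}$ cannot be deleted from their theorem.

### 1.2 Related Work

**Performative prediction.** Miller et al. (2021) give conditions for convexity in $\theta$. Jagadeesan et al. (2022) dispense with convexity, with a regret exponent that depends on a zooming dimension. The lower bounds of Anagnostides et al. (2026) and Farina and Perdomo (2026) concern performative stability. We know of no published lower bound for the model of Chen et al. beyond those inherited from convex bandits.

**Zeroth-order optimization.** Stochastic convex bandits have regret $\widetilde O(\mathrm{poly}(d)\sqrt N)$ (Agarwal et al., 2011). Rajaraman and Han (2026) prove a lower bound of $d^{4/3}\sqrt N$, preceded by an $N^{3/4}$ regime for $d^2\le N\le d^{10/3}$. Ours lasts until $N=2^{\Omega(\sqrt d)}$. Fatkhullin et al. (2024) and Barakat et al. (2026) study hidden convexity when the reparameterization has a Lipschitz inverse, which Chen et al. do not require. The $N^{3/4}$ upper bound of Barakat et al. comes from one-point smoothing in an adversarial model.

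**Borrowed ideas.** Separating KL from total variation by rare events is folklore, as is hiding a spherical cap. Our long path is inspired by Hirsch et al. (1989) and by Nesterov's Chebyshev–Rosenbrock function (Jarre, 2013). Its analysis is a progress argument in the style of Carmon et al. (2020). The algorithm combines the zeroth-order ellipsoid method (Nemirovski and Yudin, 1983), random finite differences (Lee et al., 2018) and gap-dependent sampling (Agarwal et al., 2011).

### 1.3 Key Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, $B$ for the closed unit ball and $e_0$ for the first basis vector. The letters $c,C$ denote positive absolute constants. The *gap* of $\theta$ is $\mathsf{PR}(\theta)-\min\mathsf{PR}$.

The standard normal distribution function is $F$. On $[-2,0]$ it is convex, with slope between $1/20$ and $1/2$. We fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

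### 1.4 Structure of the Paper

Section 2 gives the model, two tools and a fixed-dimensional lower bound. Section 3 states and outlines the main lower bound, and Section 4 proves it. Section 5 presents the algorithm, and Section 6 discusses limitations. The Appendix contains the remaining proofs.

## 2 Preliminaries

### 2.1 Problem Formulation

A *problem* consists of convex bodies $\Theta\subset\mathbb R^{d_\Theta}$ and $\Phi\subset\mathbb R^{d_\Phi}$, distributions $P_\phi$ with densities $p(z;\phi)$, a loss $\ell\in[0,1]$, and a set of candidate maps $\varphi:\Theta\to\Phi$. The learner knows the problem, but not which candidate is true. At step $i$ it deploys $\theta_i$ and observes $z_i\sim P_{\varphi(\theta_i)}$. The regret and the minimax regret are
$$\mathcal R_N=\sum_{i=1}^N\ell(z_i;\theta_i)-N\min\mathsf{PR},\qquad \mathcal R_N^*=\inf_{\text{algorithms}}\ \sup_\varphi\ \mathbb E\,\mathcal R_N .$$

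Fix $\alpha,M\ge2$. A problem is *$(\alpha,M)$-regular* if the dimensions and diameters of $\Theta,\Phi$ are at most $M$ and every candidate satisfies the following.

**Assumption 1.** The map $\varphi$ is onto, and $\mathsf{PR}=\mathsf{PR}^\dagger\circ\varphi$ for a convex $M$-Lipschitz function $\mathsf{PR}^\dagger$.

**Assumption 2.** For all $\phi,\phi'\in\Phi$:

- (a) $\mathsf{KL}(\phi\|\varphi(\theta))$ is convex in $\theta$.
- (b) $\log p(z;\varphi(\theta))$ is $K(z)$-Lipschitz in $\theta$, and $\mathbb E_\phi K\le M$.
- (c) $|\phi-\phi'|\le M\,d_{\mathsf{TV}}(P_\phi,P_{\phi'})$.

**Assumption 3.** For $\delta,p\in(0,1]$, there is an estimator that takes $\phi$ and $\lceil M\delta^{-\alpha}\log(e/p)\rceil$ samples from any $P_{\phi'}$. With probability at least $1-p$, it returns $\mathsf{KL}(\phi\|\phi')$ to within $\delta$.

These are the two assumptions and the oracle of Chen et al., with the constants made explicit. Surjectivity and the identity $\mathsf{PR}=\mathsf{PR}^\dagger\circ\varphi$ are used throughout their analysis. The quantity $\mathbb E_\phi K$ is the constant in Honorio's (2011, Theorem 7) bound on KL.

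### 2.2 Useful Facts: Rare Events and Collapsing Maps

Let $\mu:\Theta\to\mathbb R^n$ be smooth. Suppose $\Gamma=L\mu$ is a diffeomorphism onto $\Phi$, where $L$ is linear and $\|L\|\le2$. Fix $b>0$ and $q\in(0,1)$. For $\phi=\Gamma(\psi)$, let a sample from $P_\phi$ have two independent parts:

- The *visible part* has law $\mathcal N(\mu(\psi),I)$.
- The *rare part* is blank with probability $1-q$, and otherwise has law $\mathcal N(\sqrt{b/q}\,\psi,I)$.

The candidates will be $\varphi=\Gamma\circ\Psi$, where $\Psi$ is a 2-Lipschitz diffeomorphism of $\Theta$. For every target $\Gamma(\psi^\circ)$,
$$\mathsf{KL}(\Gamma(\psi^\circ)\|\varphi(\theta))=\tfrac12|\mu(\Psi(\theta))-\mu(\psi^\circ)|^2+\tfrac b2|\Psi(\theta)-\psi^\circ|^2. \tag{1}$$
We check convexity of (1) using the identity
$$D^2\big(\tfrac12|f-a|^2\big)[w,w]=|Df\,w|^2+\langle f-a,D^2f[w,w]\rangle. \tag{2}$$

**Lemma 1 (Rare events).** *Suppose $A\ge2$ bounds $n$, $d_\Theta$, $b/q^{1/\alpha}$, and the values of $|\psi|$, $|\mu|$, $\|D\mu\|$ on $\Theta$. Then Assumptions 2b and 2c hold with $M=A^{O(1)}$, and Assumption 3 holds with $M=A^{O(\alpha)}$. If $\alpha=2$, then also $\mathbb E_\phi K^2\le A^{O(1)}$.*

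The second tool sends everything outside a cap almost to one point. For a smooth nondecreasing $h:[-1,1]\to(0,1]$ and $x=(x_0,x')\in B$, define
$$\mathcal C_h(x)=-e_0+\frac{2h}{\Delta}\big(h(1+x_0),\,x'\big),\qquad \Delta=h^2(1+x_0)+1-x_0,$$
where $h$ stands for the number $h(x_0)$. For $\gamma,\eta\in(0,1]$, put
$$h_*(x_0)=\sqrt\gamma\,\Big[\eta+(1-\eta)\,\zeta\Big(2-\frac{2(1-x_0)}{\gamma}\Big)\Big].$$

**Lemma 2 (Collapse).** *The map $\mathcal C_h$ is a diffeomorphism of $B$, and is the identity when $h\equiv1$. If $h\ge h_*$, then $\Delta\ge\gamma/2$. Moreover $\|D\mathcal C_{h_*}\|\le C/\gamma$, $\|D^2\mathcal C_{h_*}\|\le C/\gamma^2$, and*
$$|\mathcal C_{h_*}(x)+e_0|\le3\eta\quad\text{whenever }x_0\le1-\gamma .$$

### 2.3 Warmup Setting: Fixed Dimension

**Theorem 2.** *For every $\alpha\ge2$, $d\ge2$ and $N$, there is an $(\alpha,d^{O(\alpha)})$-regular problem with $d_\Theta=d_\Phi=d$ and*
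$$\mathcal R_N^*\ge c\,N^{\frac12+\frac12\left(1-\frac1\alpha\right)\frac{d-1}{d+3}} .$$
*For $\alpha=2$, the exponent is $\frac34-\frac1{d+3}>\frac12$.*

*Proof.* Set
$$\gamma=10^{-5}N^{-\frac{2(1-1/\alpha)}{d+3}},\qquad \epsilon=\gamma N^{-\frac1{2\alpha}},\qquad \eta=\frac1{100N},\qquad q=\frac1{8N}.$$
Take $\Theta=B$, $\Phi=\epsilon B$ and $\mu=\Gamma=\epsilon\,\mathcal C_{h_*}$. Let $\Psi$ be an unknown orthogonal map $U$. The loss is the indicator that the first visible coordinate is at most $-1$. Thus $\mathsf{PR}^\dagger(\phi)=F(-1-\phi_0)$, which is convex.

By (2) and Lemma 2, the first term of (1) has Hessian at least $-C\epsilon^2\gamma^{-2}I$. Hence $b=C\epsilon^2\gamma^{-2}=CN^{-1/\alpha}$ makes (1) convex. Lemma 1 applies with $A=Cd$.

Draw $U$ from Haar measure. Call $\theta$ *live* if $\langle e_0,U\theta\rangle>1-\gamma$. Every other model has gap at least $\epsilon/20$. A cap of angle $\vartheta\le\pi/2$ has measure at most $\sin^{d-1}\vartheta$. So a fixed model is live with probability at most $p_{\rm cap}=(2\gamma)^{(d-1)/2}$. Our parameters give $p_{\rm cap}\le0.01$ and $N\epsilon^2p_{\rm cap}\le10^{-10}$.

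Making all rare parts blank changes the law of the history by at most $Nq=1/8$ in total variation. Compare the resulting experiment with a null experiment whose visible mean is always $-\epsilon e_0$. In the null experiment, the deployments are independent of $U$. By the chain rule, the KL divergence from the null history, averaged over $U$, is at most
$$2N\epsilon^2p_{\rm cap}+\tfrac92N\eta^2<5\cdot10^{-4}.$$
The average total variation distance is therefore below $0.02$.

In the null experiment, more than half of the deployments are live with probability at most $0.02$. In the true experiment this probability is below $1/2$. Hence $\mathcal R_N^*\ge N\epsilon/80$. ∎

## 3 A Single Hard Problem: An Overview of Our Construction

Theorem 2 uses a set $\Phi$ that shrinks with $N$. The algorithm of Chen et al. perturbs its targets within $\Phi$, so one might hope for a better rate when $\Phi$ is fixed and well rounded. Our main theorem excludes this.

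**Theorem 3 (Lower bound).** *For every $\alpha\ge2$ and integer $m\ge3$, there is an $(\alpha,m^{O(\alpha)})$-regular problem with $d_\Theta=d_\Phi=O(m^2)$ such that*
$$\mathcal R_N^*\ge\frac cm\,N^{1-\frac1{2\alpha}}\qquad\text{for every }N\le2^m .$$
*The problem also has the following properties.*

1. *Both $\Theta$ and $\Phi$ contain balls of radius $1/4$, and every candidate is a smooth diffeomorphism.*
2. *The function $\mathsf{PR}^\dagger$ is the same for all candidates.*
3. *A fixed linear function of the visible parts equals $\varphi(\theta)$ plus centered Gaussian noise with covariance at most $2I$.*
4. *If $\alpha=2$, then $\mathbb E_\phi K^2\le m^{O(1)}$.*

We take $\Phi$ to be a truncated cone, with the small ball of the warmup as its narrow end. Two difficulties arise.

First, the collapse must now be switched on continuously, so the learner could follow the cap as it narrows. We allow this, and arrange that the cap leads into an exponentially long tunnel. Each stretch of the tunnel has an independent random displacement, which prevents jumping ahead.

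Second, the KL divergence to distant targets must be convex, and the rare event is far too weak to ensure this. We split the visible mean into a large part and a small part. The large part fades exponentially before the tunnel begins, and its non-convexity is confined to a coordinate that the learner already knows.

Finally, a product over $m$ scales handles all horizons at once.

## 4 The Construction and Its Regret Lower Bound

Fix $T\in\{1,\dots,m\}$ and put
$$\epsilon=e^{-T},\quad q=\epsilon^{2\alpha}/8,\quad \eta=e^{-2m},\quad k=m+4,\quad J=2^{k+1},\quad \sigma=\frac1{100\sqrt k}.$$
Write points of the unit ball $B\subset\mathbb R\times\mathbb C^k\times\mathbb R^m$ as $x=(x_0,u,y)$. Let $r(t)=e^{-T-t}$ and
$$\Theta=[-T,1]\times B,\qquad \Phi=\{(s,v):r(1)\le s\le1,\ |v|\le s\}.$$
For a real vector $a$ with $|a|\le1/2$, put $\bar a=\sqrt{1-|a|^2}$ and
$$R(a)=\begin{pmatrix}\bar a&a^\top\\-a&I-aa^\top/(1+\bar a)\end{pmatrix}.$$
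This rotation satisfies $R(0)=I$ and $R(a)^\top e_0=(\bar a,a)$. Its first two derivatives are bounded by absolute constants. We identify $\mathbb C$ with $\mathbb R^2$.

### 4.1 The Hidden Map

Define the curve $V(p)=(e^{\mathrm ip},e^{2\mathrm ip},e^{4\mathrm ip},\dots,e^{2^{k-1}\mathrm ip})$. An integer $j$ with $|j|\le2J$ is *active at $u$* if
$$\max_l|u_l/\sigma-V_l(j/J)|\le1/2 .$$
Fix a smooth $\chi:\mathbb C\to[0,1]$ that equals $1$ for $|w|\le1/4$ and $0$ for $|w|\ge1/2$. Put $\beta_j(u)=\prod_l\chi(u_l/\sigma-V_l(j/J))$.

Two indices active at the same $u$ satisfy
$$|j-j'|\le4. \tag{3}$$
Indeed, each number $2^{l-1}(j-j')/J$ lies within $\pi/3$ of $2\pi\mathbb Z$. The first has modulus at most $4$, hence at most $\pi/3$. By induction all have modulus at most $\pi/3$, and the last is $(j-j')/4$.

The unknown parameter is a sequence $\xi=(\xi_j)$ of points in the unit ball of $\mathbb R^m$. Define
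$$\omega(t,u)=\nu\,\zeta(4t)\sum_j\beta_j(u)\,\xi_j .$$
Let $\Psi_\xi$ apply $R(\omega(t,u))$ to the coordinates $(x_0,y)$. This is a diffeomorphism of $\Theta$ that preserves $(t,u)$, and it is the identity for $t\le0$.

By (3), at most five summands contribute at any point. So we can choose $\nu=m^{-O(1)}\le1/10$ such that
$$\|D\Psi_\xi-I\|\le\tfrac1{10},\qquad\|D^2\Psi_\xi\|\le\tfrac1{10}\qquad\text{for all }\xi. \tag{4}$$
Then define $\gamma$ by $\sqrt{2\gamma}=10^{-4}\sigma\nu$.

### 4.2 The Known Map and the Data

Fix a smooth $g:\mathbb C\to\mathbb C$ with $|g|\le1$ and $g(w)=w^2/|w|^2$ for $|w|\ge1/2$. Put
$$a_1=\sigma\zeta(t+1)e^{\mathrm it},\qquad a_l=\sigma\zeta(t+1)\,g(u_{l-1}/\sigma)\quad(2\le l\le k).$$
Let $R_l$ apply $R(a_l)$ to $(x_0,u_l)$, and set $W_t(x)=R_1\cdots R_kx$. Reading from right to left, each rotation depends only on coordinates that neither it nor an earlier rotation changes. Hence $W_t$ is a diffeomorphism of $B$.

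With $h_t=1-\zeta(t+1)+\zeta(t+1)h_*$, define
$$G_t=\mathcal C_{h_t}\circ W_t,\qquad \Gamma(t,x)=\big(r(t),\,r(t)G_t(x)\big).$$
Then $\Gamma$ is a diffeomorphism from $\Theta$ onto $\Phi$, and $G_t$ is the identity for $t\le-1$. The first two derivatives of $G_t(x)$ in $(t,x)$ are $m^{O(1)}$. This follows from $\Delta\ge\gamma/2$ and the product rule, since the factors $R_l$ are orthogonal.

A point $(t,x)$ with $t\ge0$ is *live* if $\langle e_0,W_t(x)\rangle>1-\gamma$, and *dead* otherwise. At dead points, $|G_t(x)+e_0|\le3\eta$.

**Lemma 3 (Tunnel).** *If $(t,x)$ is live, then $x_0\ge1/2$ and $|y|\le\sqrt{2\gamma}$. Moreover, some $j$ has $\beta_j(u)=1$ and $|j/J-t|\le1/100$.*

Put $\rho(t)=r(t)\,\eta^{\zeta(t+1)}$, and take the visible mean
$$\mu(t,x)=\big(\Lambda t,\ \ r(t),\ \ \rho(t)x,\ \ r(t)G_t(x)-\rho(t)x\big).$$
In terms of its four components, $\Gamma=(\mu_2,\mu_3+\mu_4)$. We use the distributions of Section 2.2 and the candidates $\varphi_\xi=\Gamma\circ\Psi_\xi$.

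**Lemma 4 (KL convexity).** *For some $\Lambda=O(m)$ and $b=\epsilon^2m^{O(1)}$, Assumption 2a holds for every $\xi$.*

Write the visible part as $(z^1,z^2,z^3,z^4)$. The loss is the indicator that $2z^2-\langle e_0,z^3+z^4\rangle\ge3$. Therefore
$$\mathsf{PR}^\dagger(s,v)=F\big((2s-v_0-3)/\sqrt6\big).$$
The argument lies in $[-2,0]$, so $\mathsf{PR}^\dagger$ is convex and Lipschitz.

The quantity $2s-v_0=r(t)\,(2-\langle e_0,G_t(x)\rangle)$ has minimum $r(1)=\epsilon/e$. It is at least $e^{1/4}r(1)$ if $t\le3/4$, and at least $2r(1)$ at dead points. Consequently,
$$\theta\text{ has gap at least }c\epsilon\text{ unless }t>3/4\text{ and }\Psi_\xi(\theta)\text{ is live.} \tag{5}$$

### 4.3 Putting All Pieces Together

**Lemma 5 (No jumping ahead).** *Let $N\le\min\{2^m,\epsilon^{-2\alpha}\}$, and draw the $\xi_j$ independently and uniformly from the unit ball. For every algorithm, with probability at least $1/2$, all $N$ deployed models have gap at least $c\epsilon$.*

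*Proof.* Put $J_i=J/2+4i$. Call the $i$-th deployment $\theta_i=(t,x_0,u,y)$ *premature* if $t>0$ and an index larger than $J_i$ is active at $u$.

Consider an auxiliary experiment in which all rare parts are blank. Premature deployments receive the visible mean $(\Lambda t,r(t),0,-r(t)e_0)$. Other deployments receive their true visible mean, which depends only on $(\xi_j)_{j\le J_i}$. In this experiment, $\theta_i$ is independent of $(\xi_j)_{j>J_{i-1}}$, even given the other $\xi_j$. We claim that
$$\Pr\big(\theta_i\text{ is premature and }\Psi_\xi(\theta_i)\text{ is live}\big)\le4^{-m}. \tag{6}$$

Condition on a premature $\theta_i$. We may assume that $\Psi_\xi(\theta_i)$ is live for some $\xi$. Since $\Psi_\xi$ preserves $(t,u)$, Lemma 3 gives an index $j$, determined by $\theta_i$, with $\beta_j(u)=1$ and $|j/J-t|\le1/100$. By (3), $j>J_{i-1}\ge J/2$. Hence $t>1/4$ and $\zeta(4t)=1$. Given all the other $\xi_{j'}$, the vector $\omega(t,u)$ is uniform on a ball of radius $\nu$.

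Write $(x_0',y')=R(\omega)(x_0,y)$ and $a=|(x_0,y)|$. If $\Psi_\xi(\theta_i)$ is live, then $a\ge x_0'\ge1/2$ and
$$|(x_0',y')-ae_0|\le2|y'|\le2\sqrt{2\gamma}.$$
Applying $R(\omega)^\top$ gives $|\omega-y/a|\le4\sqrt{2\gamma}\le\nu/4$. The center $y/a$ is determined by $\theta_i$. Comparing volumes proves (6).

Now run the true and auxiliary experiments with the same $\xi$ and the same learner randomness. While their histories agree, couple the next observations maximally. At a premature deployment with $\Psi_\xi(\theta_i)$ dead, the two visible means differ by at most $5\eta$. So outside the event in (6), the observations differ with probability at most $q+5\eta$.

With probability at least $1-N(4^{-m}+q+5\eta)\ge1/2$, the histories agree and the event in (6) never occurs. If $t>3/4$ and $\Psi_\xi(\theta_i)$ is live, then some index $j\ge0.74J>J_N$ is active, so $\theta_i$ is premature. The lemma now follows from (5). ∎

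*Proof of Theorem 3.* By Lemmas 1 and 4, the problem for each $T$ is $(\alpha,m^{O(\alpha)})$-regular and has the four listed properties. Take the product over $T=1,\dots,m$, with independent samples and the average of the losses. Its dimension is $m(3m+10)$.

The KL divergences add, and the sum of the functions $K$ is a valid Lipschitz bound. The total variation distance dominates that of each factor. The oracle estimates each summand to accuracy $\delta/m$, with failure probability $p/m$. Thus regularity and the listed properties pass to the product.

Given $N\le2^m$, choose the least $T\ge1$ with $e^{2\alpha T}\ge N$. Then $T\le m$ and $e^{-T}\ge N^{-1/(2\alpha)}/e$. Fix the maps in the other factors, so that the learner can simulate their samples. Lemma 5 applies to factor $T$. Since gaps average over the factors, $\mathcal R_N^*\ge cNe^{-T}/(2m)$. ∎

## 5 A Matching Algorithm and Its Performance Guarantee

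**Theorem 4 (Upper bound).** *Let $N\ge3$ and $p\in(0,1/2)$. For every $(\alpha,M)$-regular problem, the algorithm below satisfies, with probability at least $1-p$,*
$$\mathcal R_N\le\big(M\log(N/p)\big)^{O(\alpha)}\,N^{1-\frac1{2\alpha}} .$$
*It uses the samples only through their losses and the KL oracle.*

In this section, $\lesssim$ hides factors $(M\log(N/p))^{O(\alpha)}$. Both levels use the following routine.

**Lemma 6 (Minimization with relative errors).** *Let $X\subset\mathbb R^d$ be a known convex body. Let $g:X\to(0,\infty)$ be continuous and convex, with minimum $g^*$ and $\max g\le Hg^*$ for a known $H\ge2$. There are $\tau=(d\log 2H)^{-O(1)}/C$ and a randomized routine $\mathsf{RelMin}$ that makes $\mathrm{poly}(d,\log H,\log(1/p'))$ queries with the following guarantee. Except with probability $p'$, if all answers have relative error at most $\tau/20$, it returns $(\hat x,\hat g)$ with*
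$$g(\hat x)\le5g^*,\qquad g^*/2\le\hat g\le5g^* .$$

Additive estimates yield relative ones by *halving*. Try accuracies $\delta=1,\frac12,\frac14,\dots$ until the estimate is at least $40\delta/\tau$. Its relative error is then at most $\tau/20$. Every accuracy used is at least $\min\{1,\tau g(x)/120\}$.

We first analyze the algorithm assuming that no estimate or call to $\mathsf{RelMin}$ fails.

### 5.1 Inner Algorithm: Inducing a Target Distribution

For $\epsilon\le1$, the routine $\mathsf{LearnModel}(\phi,\epsilon)$ runs $\mathsf{RelMin}$ on
$$g(\theta)=\mathsf{KL}(\phi\|\varphi(\theta))+\epsilon^2,$$
answering queries by halving with the KL oracle. Surjectivity gives $g^*=\epsilon^2$, and Assumption 2b gives $g\le M^2+1$. By Assumptions 1 and 2c and Pinsker's inequality,
$$|\mathsf{PR}(\theta)-\mathsf{PR}^\dagger(\phi)|\le M^2\sqrt{g(\theta)}. \tag{7}$$
The risk of the returned model is therefore within $3M^2\epsilon$ of $\mathsf{PR}^\dagger(\phi)$.

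To estimate $\mathsf{PR}^\dagger(\phi)$ to within $\epsilon$, call $\mathsf{LearnModel}(\phi,\epsilon/(6M^2))$. Then average $O(\epsilon^{-2}\log(1/p'))$ losses at its output.

An inner query at $\theta$ uses $\lesssim g(\theta)^{-\alpha}$ samples. By (7), each has gap at most $\mathsf{PR}^\dagger(\phi)-\min\mathsf{PR}+M^2\sqrt{g(\theta)}$. Since $g\gtrsim\epsilon^2$, the sum of the gaps incurred by one estimate is
$$\lesssim\epsilon^{-2\alpha}\big(\mathsf{PR}^\dagger(\phi)-\min\mathsf{PR}+\epsilon\big). \tag{8}$$
Here $\log(1/\epsilon)\lesssim1$ for all accuracies used below.

### 5.2 The Outer Algorithm

Put $\epsilon_N=N^{-1/(2\alpha)}$ and $a=-1$. Run the following until $N$ samples have been used.

1. Run $\mathsf{RelMin}$ on $g=\mathsf{PR}^\dagger-a$ with $H=20/\epsilon_N$. Answer queries by halving with the estimator of Section 5.1. Let $(\hat\phi,\hat g)$ be the output.
2. If $\hat g>\epsilon_N$, increase $a$ by $\hat g/10$ and return to step 1.
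3. Otherwise, compute $\mathsf{LearnModel}(\hat\phi,\epsilon_N)$ and deploy it for all remaining steps.

*Proof of Theorem 4.* Initially $g^*\in[1,2]$, and always $g\le2$. Step 2 multiplies $g^*$ by a factor in $[1/2,19/20]$, and it does so only when $g^*>\epsilon_N/5$. Hence $g^*\ge\epsilon_N/10$ throughout. This justifies the choice of $H$ and shows that there are $O(\log N)$ passes.

A query at $\phi$ uses only accuracies $\gtrsim g(\phi)$. By (8), its total gap is
$$\lesssim g(\phi)^{1-2\alpha}\lesssim\epsilon_N^{1-2\alpha}=N\epsilon_N .$$
There are $\lesssim1$ such queries. In step 3 we have $g(\hat\phi)\le10\epsilon_N$. The last call to $\mathsf{LearnModel}$ therefore incurs total gap $\lesssim N\epsilon_N$, and its output has gap $\lesssim\epsilon_N$.

Before the first failure, the number of subroutine calls is polynomial in $M$, $\log N$ and $\log(1/p')$. Give each call failure probability $p'=p/(M\log(N/p))^{C}$, so that a union bound gives total failure probability at most $p/2$. Azuma's inequality converts the sum of gaps into realized regret at a further cost of $O(\sqrt{N\log(2/p)})$. ∎

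Theorem 4 with $p=1/N$ proves achievability in Theorem 1. For the converse, take $N=2^m$ in Theorem 3. Then $M$ is polylogarithmic in $N$, so no smaller exponent is possible.

## 6 Practical Consideration and Future Works

KL convexity helps only after the learner has observed the events responsible for it. A faster guarantee must therefore assume more than a parametric-rate oracle and a second moment bound on $K$. Our examples have heavy-tailed $K$ and badly conditioned $\varphi^{-1}$, both of which the assumptions allow. They give no lower bound for models that exclude either feature.

Two quantitative questions remain. The polynomial in Theorem 4 has high degree, whereas the explicit dimension factor of Chen et al. is linear. Also, for fixed $d$ and $N\to\infty$ with $\alpha=2$, we place the worst-case exponent only between $\frac34-\frac1{d+3}$ and $\frac34$.

## Appendix A: Omitted Proofs for Section 2

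**Proof of Lemma 1.** Put $\lambda=\sqrt{b/q}$, and note that $b\le A$. Denote the visible and rare parts by $z^{\rm v}$ and $z^{\rm r}$.

*Assumption 2b.* Differentiating the log-density shows that we may take
$$K(z)=2A(|z^{\rm v}|+A)+2\lambda(|z^{\rm r}|+\lambda A)\,\mathbf 1\{z^{\rm r}\text{ is not blank}\}.$$
The first term has second moment $A^{O(1)}$. The second has mean $O(\sqrt{qbA}+bA)$ and second moment $O(bA+A^2b^2/q)$. If $\alpha=2$, then $b^2/q\le A^2$.

*Assumption 2c.* If two visible means are at distance $a\le2A$, the total variation distance is at least $2F(a/2)-1$. By concavity, this is at least $a/(4A)$. Also $|\phi-\phi'|\le2a$.

*Assumption 3.* Suppose we have $S$ samples from $P_{\Gamma(\psi)}$, and put $l=\log(e/p)$. We estimate the two terms of (1) separately, projecting all vector estimates onto the ball of radius $A$.

With probability at least $1-p/3$, the visible sample mean is within $C\sqrt{Al/S}$ of $\mu(\psi)$. This estimates the first term to within $CA\sqrt{Al/S}$.

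The second term is at most $2bA^2$. If $\delta\ge4bA^2$, estimate it by zero. Otherwise $1/q\le(4A^3/\delta)^\alpha$. In that case, take $S\ge C(4A^3/\delta)^\alpha l$. By Chernoff's bound, at least $qS/2$ rare parts are non-blank, except with probability $p/3$. Their mean, divided by $\lambda$, is within $C\sqrt{Al/(bS)}$ of $\psi$, except with probability $p/3$. This estimates the second term to within $CA^2\sqrt{l/S}$.

Since $\alpha\ge2$, a sample size $S=A^{O(\alpha)}\delta^{-\alpha}l$ makes both errors at most $\delta/2$. ∎

**Proof of Lemma 2.** The first coordinate of $\mathcal C_h$ is $S(x_0)=1-2(1-x_0)/\Delta$. Direct calculation gives $S(\pm1)=\pm1$ and
$$S'=\frac{4\big(h^2+hh'\cdot(1-x_0^2)\big)}{\Delta^2}>0,\qquad 1-S^2=\Big(\frac{2h}{\Delta}\Big)^2(1-x_0^2).$$
So $\mathcal C_h$ scales the slice of $B$ at $x_0$ onto the slice at $S(x_0)$, and is a diffeomorphism. If $h\equiv1$, then $\Delta=2$ and $\mathcal C_h(x)=x$.

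For $h=h_*$, substitute $s=(1-x_0)/\gamma$, $w=x'/\sqrt\gamma$ and $\bar h=\eta+(1-\eta)\zeta(2-2s)$. Then
$$\mathcal C_{h_*}+e_0=\frac{2\bar h}{E}\big((2-\gamma s)\bar h,\,w\big),\qquad E=\frac\Delta\gamma=(2-\gamma s)\bar h^2+s .$$
Since $\bar h=1$ for $s\le1/2$, we have $E\ge\max\{s,1/2\}$. This gives $\Delta\ge\gamma/2$, and $\Delta$ is nondecreasing in $h$.

We also have $|w|\le\sqrt{2s}\le2E$. The first two $s$-derivatives of $E$ and $\bar h$ are bounded. Hence the displayed map has bounded first and second derivatives in $(s,w)$, and rescaling gives the stated bounds.

Finally, $|\mathcal C_h+e_0|^2\le4h^2(1+x_0)/\Delta$. When $x_0\le1-\gamma$, we have $h_*=\eta\sqrt\gamma$ and $\Delta\ge\gamma$, so the right side is at most $8\eta^2$. ∎

## Appendix B: Omitted Proofs for Section 4

**Proof of Lemma 3.** The unit vector $w=R_k^\top\cdots R_1^\top e_0$ satisfies $\langle w,x\rangle>1-\gamma$. Hence $|x-w|\le\sqrt{2\gamma}$.

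The first coordinate of $w$ is $\prod_l\bar a_l$. Its $l$-th complex coordinate is $a_l\prod_{l'<l}\bar a_{l'}$, and its last block is zero. All these products of $\bar a$'s are at least $1-k\sigma^2=1-10^{-4}$. This proves the claims about $x_0$ and $y$, and gives
$$|u_l-a_l|\le2\cdot10^{-4}\sigma .$$

Since $t\ge0$, induction on $l$ shows that $|a_l|=\sigma$ for every $l$. With $\iota=3\cdot10^{-4}$, we can therefore choose real arguments $\vartheta_l$ of $u_l$ such that
$$|\vartheta_1-t|\le\iota,\qquad|\vartheta_l-2\vartheta_{l-1}|\le\iota .$$
Put $p=\vartheta_k/2^{k-1}$. Summing a geometric series gives $|\vartheta_l-2^{l-1}p|\le\iota$ for all $l$. Thus $|p-t|\le2\iota$ and $|u_l/\sigma-V_l(p)|\le10^{-3}$.

Let $j$ be an integer nearest to $pJ$. Then $|j/J-t|\le1/100$, and $|V_l(p)-V_l(j/J)|\le2^{k-1}/(2J)=1/8$. It follows that $\beta_j(u)=1$. ∎

**Proof of Lemma 4.** Fix a target and a unit direction $(\tau,w)$, where $\tau$ is the $t$-component. We apply (2) to each contribution to (1).

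*The components $\mu_1$ and $\mu_2$.* Since $\Psi_\xi$ preserves $t$, together they contribute at least $(\Lambda^2-1)\tau^2$.

*The component $\mu_4$.* It vanishes for $t\le-1$. Elsewhere, it and its first two derivatives are at most $\epsilon m^{O(1)}$. In particular, its value at the target obeys the same bound. By (4), it contributes at least $-\epsilon^2m^{O(1)}$.

*The component $\mu_3$ for $t\ge0$.* Here $\rho=\eta r\le\epsilon^2$, so $\|D^2(\mu_3\circ\Psi_\xi)\|\le C\epsilon^2$. Since $|\mu_3|\le1$ everywhere, the contribution is at least $-2C\epsilon^2$.

*The component $\mu_3$ for $t<0$.* Here $\Psi_\xi$ is the identity. We have $\rho\le1$, $|\rho'|\le\kappa\rho$ and $|\rho''|\le\kappa^2\rho$, with $\kappa=Cm\ge1$. Put $X=\rho|w|$. The contribution is at least
$$|\rho w+\rho'\tau x|^2-2\,|2\rho'\tau w+\rho''\tau^2x|\ \ge\ X^2-6\kappa X|\tau|-2\kappa^2\tau^2\ \ge\ -11\kappa^2\tau^2 .$$

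*The rare part.* The derivative $D^2\Psi_\xi$ has no $t$-component, and $B$ has diameter $2$. By (4), the contribution is at least $b(0.81-0.2)\ge b/2$.

The sum is nonnegative when $\Lambda=4\kappa$ and $b=\epsilon^2m^{C'}$, for a sufficiently large absolute constant $C'$. ∎

## Appendix C: Omitted Proof for Section 5

**Proof of Lemma 6.** We use two standard facts (Grötschel et al., 1988, Chapter 3):

- Every convex body $X$ lies in an ellipsoid of volume at most $d^d\operatorname{vol}X$.
- For a unit vector $a$, the set $\{x\in B:\langle a,x\rangle\le1/(2d)\}$ lies in an ellipsoid of volume at most $e^{-c/d}\operatorname{vol}B$.

Passing to the second ellipsoid is called a *cut*. Put
$$L=1+\log_2H,\quad \tau=(1200d^3L)^{-2},\quad n=\lceil16dL/\sqrt\tau\,\rceil,\quad s=\frac1{2d^{3/2}(n+1)} .$$

*The routine.* Start from the first ellipsoid above. At each stage, use coordinates in which the current ellipsoid is $B$. If $X$ does not contain $\frac1{2d}B$, a separating hyperplane gives a cut that retains $X\cap B$.

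Otherwise, draw $y$ uniformly from the grid $s\{1,\dots,n\}^d$. Query $y$ and all points $y\pm se_i$, and denote the answers by $\tilde g$. Redraw until
$$\tilde g(y+se_i)+\tilde g(y-se_i)\le(2+2\tau)\,\tilde g(y)\quad\text{for all }i. \tag{9}$$
Put $\tilde v_i=(\tilde g(y+se_i)-\tilde g(y))/s$. Stop if $\tilde v=0$. Otherwise, make a cut that retains $\{x\in B:\langle\tilde v,x-y\rangle\le0\}$, which is possible because $|y|\le1/(2d)$.

Allow $Q=\lceil Cd^2\log(dH)\rceil$ stages and $\lceil\log_2(Q/p')\rceil$ draws per stage. Return the queried point with the smallest answer, together with that answer.

*Each draw succeeds with probability at least $1/2$.* Call $y$ *bad in direction $i$* if $g(y+se_i)+g(y-se_i)>(2+\tau)g(y)$. A point that is bad in no direction passes (9).

A grid line splits into at most $2L$ intervals, on each of which $g$ is monotone and has values in some range $[G,2G]$. Traverse such an interval in the direction of increase. By convexity, the increment after its $j$-th interior bad point is at least $j\tau G$. These increments sum to at most $G$. So the interval contains at most $2+\sqrt{2/\tau}\le4/\sqrt\tau$ bad points.

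A random grid point is therefore bad in some direction with probability at most $8dL/(n\sqrt\tau)\le1/2$. Except with probability $p'$, no stage exhausts its draws.

*Cuts retain the near-optimal points.* If (9) holds, the true second differences at $y$ are at most $3\tau g(y)$. Each coordinate of a subgradient $v$ at $y$ lies between the backward and forward difference quotients. Including the errors in the answers,
$$|\tilde v-v|\le4\sqrt d\,\tau g(y)/s\le144\,d^3L\sqrt\tau\,g(y)\le g(y)/8 .$$

Suppose every queried point has value above $4g^*$. Then each $x\in X\cap B$ with $g(x)\le2g^*$ satisfies
$$\langle\tilde v,x-y\rangle\le g(x)-g(y)+g(y)/4<0 .$$
So $\tilde v\ne0$, and the set $\{g\le2g^*\}$ survives all $Q$ cuts. By convexity, this set contains a copy of $X$ scaled by $1/H$ about a minimizer. Comparing volumes gives $H^{-d}\le d^de^{-cQ/d}$, which contradicts the choice of $Q$.

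Hence some queried point has value at most $4g^*$. The claimed bounds on $(\hat x,\hat g)$ follow from the relative accuracy of the answers. ∎
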